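# Learning a Mixture of $k$ Multinomial Logits with the Fewest Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multinomial logit (MNL) chooses an item from a slate with probability proportional to the item's weight, and mixtures of MNLs are a standard model of a population with varied tastes. Chierichetti, Kumar, and Tomkins showed that a uniform mixture of two MNLs on $n$ items can be learned exactly from $O(n)$ adaptive or $O(n^2)$ non-adaptive queries to its choice probabilities. We determine both query complexities for every fixed number $k$ of components, with unknown mixing weights and no genericity, separation, or identifiability assumption. Adaptively, $kn+O_k(1)$ queries are necessary and sufficient. On slates of the smallest possible size, $(k+9)n+O_k(1)$ queries suffice. The algorithms are deterministic and run in linear time. Non-adaptively, on slates of bounded size, the complexity is $\Theta(n^{h(k)})$, where $h(k)$ is defined by an extremal problem in discrete tomography. We show that this exponent grows polynomially: $\Omega(k^{1/3})\le h(k)\le k$.

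## 1. Introduction

This paper asks how many queries it takes to learn a mixture of $k$ multinomial logits exactly. An MNL gives each of $n$ items a positive weight $w_i$, and selects item $i$ from a slate $S$ with probability $w_i/\sum_{j\in S}w_j$. A $k$-MNL first draws one of at most $k$ such weight functions at random. Mixtures of this kind approximate every random utility model (McFadden & Train, 2000).

Chierichetti et al. (2018) considered an oracle that reports the probability that a given item is selected from a given slate. They learned uniform mixtures of two MNLs with $O(n)$ adaptive or $O(n^2)$ non-adaptive queries, and they left open non-uniform mixtures and mixtures with more components. Their algorithm solves the problem uniquely on three items at a time and patches the solutions together.

**A problematic example.** Consider the uniform mixture of the weight functions $(2,1,1)$, $(1,2,1)$, and $(1,1,2)$. By symmetry it chooses uniformly from every slate, exactly as the single MNL $(1,1,1)$ does. So a solution found on a few items may bear no relation to the true components, and may fail to extend to the next item. For large $k$, some ambiguity persists however many items there are (Section 4). We therefore ask the learner for a $k$-MNL that has exactly the right choice probabilities on *all* slates. Whenever these probabilities determine the parameters, such a learner recovers the parameters.

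A $k$-MNL has $kn-1$ parameters, so one may hope for $k$ queries per item. Two obstacles stand in the way. First, $k$ nonlinear equations in the $k$ weights of an item can have several solutions. Second, any item may reveal that what looked like one component is really two. We show that the hope is nevertheless correct for every mixture.

**Our results.** Fix $k\ge2$. Slates of size $2k$ are the smallest that determine a $k$-MNL (Section 4), so let $c\ge 2k$ be the allowed slate size.

- *Adaptive queries.* A deterministic algorithm learns every $k$-MNL in time $O_k(n)$ with at most
$$\Big(k+\frac{4k+1}{\lfloor c/3\rfloor}\Big)\,n+O_k(1)$$
queries (Theorem 13). This is at most $(k+9)n+O_k(1)$ for $c=2k$, and it is $kn+O_k(1)$ for unrestricted slates.
- *Optimality.* For $n\ge 4k^2+2$, every algorithm needs $kn-1$ queries, whatever the slate size (Theorem 10). The additive term cannot be made polynomial in $k$ (Theorem 11).
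- *Non-adaptive queries.* For fixed $c$, the query complexity is $\Theta(n^{h(k)})$ (Theorems 12 and 18). Here $h(2)=2$ and $\lfloor (k/2)^{1/3}\rfloor\le h(k)\le k$ (Theorem 5).

One may instead charge once per slate, as if the oracle returned the whole choice distribution. Our adaptive algorithm then costs at most $12n+O_k(1)$ for $c=2k$, and $n+O_k(1)$ for unrestricted slates. The lower bound in this measure is $n$.

The adaptive algorithm handles items in batches. Once the *total* weight of a batch is known in every component, the choice probabilities are linear in the weights of its individual items. To find the total cheaply, we guess it and then test the guess. Two queries would suffice for the test if we had exact copies of the batch. Our main technical result is that, with boundedly many exceptions, earlier batches can stand in for these copies.

**Roadmap.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats slate sizes and the exponent $h(k)$. Section 5 gives the query lower bounds and then the algorithms. The structural results behind them are proved in Section 6.

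## 2. Related Work

The closest work is that of Chierichetti et al. (2018). We borrow their plan of learning all items relative to a few anchor items. Our non-adaptive lower bound extends their device of hiding two special items among identical ones. Their supplementary material also discusses lower bounds for $k$-MNLs.

Tang (2020) studies two components with a known, arbitrary mixing weight. He proves identifiability outside an algebraic variety. Assuming identifiability on some finite universe, he also gives an algorithm with $3n+O(1)$ queries to slates of sizes $n-1$ and $n$. Zhang et al. (2022) prove that two components with an unknown mixing weight are generically identifiable from 3-slates. Our bounds hold for every $k$ and every instance.

Other work uses different oracles. Oh & Shah (2014) observe several comparisons made by the same component, and Zhao et al. (2016) observe entire rankings. Chierichetti et al. (2026) learn a single MNL approximately on all slates from sampled choices. We do not address sampling error.

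Thresholds near $2k$ are familiar for mixtures of rankings (Zhao et al., 2016) and of product distributions (Chen & Moitra, 2019; Gordon et al., 2021). Observations 1 and 2 are their analogues; we include them as tools and claim no novelty for them. Gordon et al. (2021) also use distinct observables in place of repeated copies of one, by a different method.

Our ghosts are a variant of the switching components of discrete tomography. Encoding these as products of binomials is standard (Hajdu & Tijdeman, 2001). Alpers & Larman (2015) showed that well-chosen directions admit switching components of polynomial size. The bound $h(k)\le k$ parallels the theorem of Rényi (1952) that $k+1$ projections determine $k$ points. Finally, the dimension count in Section 6.3 is in the style of the test sequences of Heintz & Schnorr (1980).

## 3. Preliminaries

A *slate* is a non-empty subset of $[n]$. For a weight function $w:[n]\to\mathbb R_{>0}$, write $w(S)=\sum_{i\in S}w_i$. A *$k$-MNL* $\mathcal A$ is a probability distribution on at most $k$ weight functions, called its *components*. Proportional weight functions are regarded as the same component. The choice probabilities are
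$$D^{\mathcal A}_S(i)=\mathbb E_{w\sim\mathcal A}\Big[\frac{w_i}{w(S)}\Big],\qquad i\in S .$$
Restricting all components to a set $U$ gives a $k$-MNL $\mathcal A|_U$.

Two mixtures *agree* on $S$ if they have the same $D_S$. They are *equivalent on $U$* if they agree on every slate contained in $U$. A *query* $(S,i)$ returns $D_S(i)$ for the hidden mixture $\mathcal A$. An algorithm *learns* $k$-MNLs if it always outputs a $k$-MNL equivalent to $\mathcal A$ on $[n]$. Algorithms are deterministic and know $k\ge2$. The constants in $O_k(\cdot)$ depend only on $k$. Throughout, $L=4k^2$.

For running times, real arithmetic and the extraction of real roots of polynomials have unit cost. A first-order question about the reals of size $O_k(1)$ can then be decided, and a witness found, in time $O_k(1)$ (Basu et al., 2006). A slate may be passed to the oracle as a union of stored lists. These conventions do not affect query counts.

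We use two standard facts.

- **(F1)** If a polynomial of degree at most $d$ in the indicator vector of a set $T$ vanishes whenever $|T|\le d$, then it vanishes for all $T$. (Make it multilinear and induct on the size of a monomial.)
- **(F2)** A square Cauchy matrix $[1/(s_a+y_b)]$, with distinct $s_a\ge0$ and distinct $y_b>0$, is nonsingular.

## 4. Warmup

We first settle which slate sizes have to be considered.

**Observation 1.** *If two $k$-MNLs agree on all slates of size at most $2k$ in $U$, then they are equivalent on $U$.*

*Proof.* Fix $i\in U$. For $T\subseteq U\setminus\{i\}$, the difference between the two values of $D_{T\cup\{i\}}(i)$ is a sum of at most $2k$ terms $\gamma_r/(w^r_i+w^r(T))$. Clearing denominators gives a polynomial of degree at most $2k-1$ that vanishes for $|T|\le 2k-1$. Apply (F1). □

Let $\mathrm{Fit}(U)$ be the procedure that makes all queries on slates of size at most $2k$ in $U$ and returns any $k$-MNL on $U$ consistent with the answers. Its output is equivalent to $\mathcal A$ on $U$. If $|U|=O_k(1)$, it takes $O_k(1)$ queries and time.

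**Observation 2.** *For $n\ge2k$, two inequivalent $k$-MNLs can agree on all slates of size at most $2k-1$.*

*Proof.* Define $\gamma_1,\dots,\gamma_{2k}$ by the partial fraction expansion
$$R(s)=\frac{\prod_{a=0}^{2k-2}(s-a)}{\prod_{l=1}^{2k}(s+l)}=\sum_{l=1}^{2k}\gamma_l\,\frac{l}{l+s}.$$
The $\gamma_l$ alternate in sign and sum to $R(0)=0$. Let $w^l$ give weight $l$ to item 1 and weight 1 to all other items. After normalization, the positive and negative parts of $\gamma$ define two $k$-MNLs with components $w^l$. For $S\ni1$, their values of $D_S(1)$ differ by a fixed nonzero multiple of $R(|S|-1)$. This vanishes for $|S|<2k$ and not for $|S|=2k$. All other choice probabilities are determined by symmetry. □

Next we consider mixtures that differ only when several special items are offered together.

**Definition 3 (Ghosts).** Two finitely supported probability distributions $\alpha,\beta$ on positive vectors *match* on a non-empty set $J$ of coordinates if
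$$\mathbb E_\alpha\big[x_j\mathbf 1\{x(J)=y\}\big]=\mathbb E_\beta\big[x_j\mathbf 1\{x(J)=y\}\big]\qquad\text{for all } j\in J,\ y>0 .$$
A *ghost of order $h$* is a pair of distributions on $\mathbb R_{>0}^h$ that match on every non-empty proper subset of $[h]$, but not on $[h]$. Let $h(k)$ be the largest order of a ghost whose two distributions have at most $k$ atoms each.

Summing over $j$ shows that if $\alpha$ and $\beta$ match on $J$, then $x(J)$ has the same law under both.

**Observation 4.** *Let $J\subseteq S$. Suppose that two distributions on weight functions give each item of $S\setminus J$ the same constant weight. If they match on $J$, or if $J=\varnothing$, then they agree on $S$.*

*Proof.* Let $s$ be the constant $w(S\setminus J)$. For $j\in J$ we have $D_S(j)=\sum_y\mathbb E[w_j\mathbf 1\{w(J)=y\}]/(y+s)$. For $i\in S\setminus J$ we have $D_S(i)=w_i\sum_y\Pr[w(J)=y]/(y+s)$. □

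The uniform distributions on the even and the odd vertices of $\{1,2\}^h$ form a ghost with $2^{h-1}$ atoms on each side. For $h=2$ this is the example of Chierichetti et al. (2018). It suggests that $h(k)$ is logarithmic, but much smaller ghosts exist.

**Theorem 5.** *We have $\lfloor(k/2)^{1/3}\rfloor\le h(k)\le k$, and $h(2)=2$.*

*Proof.* For the lower bound, fix $h\ge1$ and expand
$$F(X,Y)=(Y-1)\prod_{s=0}^{h-2}(X-Y^s)^2=\sum_{a,b}\gamma_{ab}X^aY^b .$$
The degrees in $X$ and $Y$ are $2h-2$ and $(h-1)(h-2)+1$, so there are at most $2h^3$ terms. Put signed mass $\gamma_{ab}$ at the point $x^{ab}=(1+a,\dots,1+a,1+b)\in\mathbb R^h_{>0}$. Since $F(1,1)=0$, the positive and negative parts have equal mass. Normalize them to obtain $\alpha$ and $\beta$.

Suppose $J$ contains $s$ of the first $h-1$ coordinates, and let $e\in\{0,1\}$ indicate whether $h\in J$. Then
$$\sum_{a,b}\gamma_{ab}\,x^{ab}_j\,z^{x^{ab}(J)}=z^{|J|}\cdot\begin{cases}(F+X\partial_XF)(z^s,z^e),&j<h,\\ (F+Y\partial_YF)(z^s,z^e),&j=h.\end{cases}$$
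Matching on $J$ means that this polynomial in $z$ is zero for each $j\in J$. If $e=0$, only the first case arises, and it vanishes because of the factor $Y-1$. If $e=1$ and $s\le h-2$, both cases vanish because of the factor $(X-Y^s)^2$. On the other hand, $F(z^{h-1},z)\ne0$, so $x([h])$ has different laws under $\alpha$ and $\beta$. Hence $h(k)\ge h$ whenever $k\ge2h^3$.

For the upper bound, let $h\ge k+1$. Let $\alpha,\beta$ have at most $k$ atoms each and match on all non-empty proper subsets of $[h]$. For an atom $x'$ of $\beta$, consider
$$\prod_{x\in\operatorname{supp}\alpha}\big(x'(J)-x(J)\big).$$
This has degree at most $k$ in the indicator vector of $J$ and vanishes for all $J\ne[h]$. By (F1) it also vanishes at $[h]$. So, under both distributions, $x([h])$ lies in one common set of at most $k$ values.

Now fix $j$ and $0\le d\le k-1$. For $J\ni j$, the difference $\mathbb E_\alpha[x_jx(J)^d]-\mathbb E_\beta[x_jx(J)^d]$ has degree at most $d\le h-2$ in the indicator vector of $J\setminus\{j\}$. It vanishes whenever $|J\setminus\{j\}|\le h-2$, and hence at $J=[h]$. Inverting the Vandermonde matrix of the at most $k$ values shows that $\alpha$ and $\beta$ match on $[h]$. Thus $h(k)\le k$, and the parity example gives $h(2)=2$. □

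If the product defining $F$ is extended to $s=h-1$, then $\alpha\neq\beta$ match on every set. Adding any number of items of weight 1 gives distinct but equivalent mixtures, by Observation 4. This is why learning is defined up to equivalence.

## 5. Learning $k$-MNLs

Our arguments rely on sets of items on which the components are unambiguous.

**Definition 6 (Anchors).** A set $B$ with $|B|>L$ is an *anchor* of $\mathcal A$ if any two components that are proportional on $B\setminus Z$, for some $Z$ with $|Z|\le L$, are proportional on $B$.

Given an anchor, we fix an item $o\in B$ and scale all weight functions so that $w_o=1$. The *type* of a component $w$ is $\theta=w|_B$. The following three lemmas are proved in Section 6.

**Lemma 7.** *(a) Every set of $kL+1$ items contains an anchor. (b) If $B$ is an anchor and $X$ consists of $kL$ items outside $B$, then $B\cup X'$ is an anchor for some non-empty $X'\subseteq X$.*

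**Lemma 8.** *Let $B$ be an anchor. Let $(\theta_1,y_1),\dots,(\theta_q,y_q)$ be distinct pairs, where $q\le2k$, each $\theta_r$ is a type, and each $y_r>0$. Then the functions $T\mapsto1/(y_r+\theta_r(T))$ are linearly independent on $\{T\subseteq B:|T|\le q-1\}$.*

**Lemma 9.** *Let $B$ be an anchor of $\mathcal A$, and let $\mathcal A'$ be a $k$-MNL equivalent to $\mathcal A$ on $B$.*

*(a) We have $\mathcal A'|_B=\mathcal A|_B$.*

*(b) Suppose they are also equivalent on $B\cup J$, where $J\ne\varnothing$ is disjoint from $B$. Then, conditioned on any type, they match on $J$.*

Whether $B$ is an anchor depends only on $\mathcal A|_B$. Applying Lemma 9(a) in both directions, we see that the output of $\mathrm{Fit}(U)$ has the same anchors inside $U$ as $\mathcal A$, and the same restrictions to them. So an algorithm can recognize anchors.

### 5.1. Query Lower Bounds

**Theorem 10.** *Let $n\ge L+2$. In the worst case, every algorithm that learns $k$-MNLs makes at least $kn-1$ queries. In the worst case it also queries at least $n$ distinct slates.*

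*Proof.* Consider the mixtures with $k$ positive mixing weights whose components satisfy $w^r_1=1$, $w^1_2<\dots<w^k_2$, and $w^r_i/w^r_j\ne w^{r'}_i/w^{r'}_j$ for all $r\ne r'$ and $i\ne j$. They form a non-empty open set $\Omega\subseteq\mathbb R^{kn-1}$. The set $[n]$ is an anchor of each of them, so by Lemma 9(a) no two of them are equivalent.

Suppose that $kn-2$ queries always suffice. Each list $Q$ of at most $kn-2$ queries defines a smooth map from $\Omega$ to the answers. Its Jacobian has locally constant rank on a dense open set. There are finitely many lists, so some $\omega\in\Omega$ lies in all these sets. Let $Q$ be the list that the algorithm asks on $\omega$. The rank is less than $\dim\Omega$, so the constant rank theorem gives $\omega'\ne\omega$ with the same answers to $Q$. The algorithm behaves identically on $\omega$ and $\omega'$, and it fails on one of them.

For the second claim, run the algorithm on the uniform MNL $\mathbf 1$. If it queries fewer than $n$ slates, there is a non-constant $z\in\mathbb R^n$ with $z(S)=0$ for each of them. For small $\varepsilon>0$, the uniform mixture of $\mathbf 1+\varepsilon z$ and $\mathbf 1-\varepsilon z$ gives the same answers. By Lemma 9(a), it is not equivalent to $\mathbf 1$. □

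The next result shows that a bound of the form $O(kn)+C_k$, valid for all $n$, must have $C_k\ge2^{\Omega(k^{1/3})}$.

**Theorem 11.** *If $k\ge2n^3$, every algorithm that learns $k$-MNLs makes at least $2^n-n-1$ queries in the worst case.*

*Proof.* It suffices to construct, for each slate $S^*$ with $|S^*|\ge2$, a $k$-MNL that disagrees with the uniform MNL on $S^*$ alone.

Let $e_a$ be the $a$th unit vector and let $x>0$. For a single MNL $w$, direct calculation gives
$$D_S^{w+xe_a}-D_S^w=\mathbf 1\{a\in S\}\,\frac{x}{w(S)+x}\,\big(e_a-D^w_S\big).\tag{1}$$
If $a$ is drawn with probability $w_a/w([n])$, the right side has mean zero. This is the classical martingale property of Pólya's urn. So we can *split* a component $w$ into the $n$ components $w+xe_a$ without changing any choice probability.

Let $u_i=n+1+\mathbf 1\{i\in S^*\}$. The value $u(S)=(n+1)|S|+|S\cap S^*|$ equals $u(S^*)$ only for $S=S^*$. Fix $a\in S^*$. On slates containing $a$, the function $u(S)$ takes $M\le n^2$ values.

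Start from the uniform MNL with all weights $n+1$. After at most $n$ splits with $x=1$, we have at most $n^2$ components, one of which is $u$. Divide the mass of $u$ into $M+1$ equal parts, and for $l=1,\dots,M$ split the $l$th part with $x=l$. The result has at most $2n^3$ components and is still equivalent to the uniform MNL. It gives positive mass to $u$ and to each $u+le_a$.

By (F2), there are reals $\gamma_1,\dots,\gamma_M$ such that $\sum_l\gamma_l\,l/(u(S)+l)=\mathbf 1\{S=S^*\}$ for all $S\ni a$. For each $l$, move mass $\varepsilon\gamma_l$ from $u$ to $u+le_a$. For small $\varepsilon>0$, all masses stay positive. By (1), this changes $D_{S^*}$ and no other $D_S$. □

**Theorem 12.** *Let $h=h(k)$, $n\ge3k$, and $h\le c\le n$. A non-adaptive algorithm that learns $k$-MNLs from slates of size at most $c$ queries at least $\binom nh/\binom ch\ge(n/c)^h$ slates.*

*Proof.* Take a ghost of order $h$ with at most $k$ atoms on each side. Place it on any set $H$ of $h$ items, and give weight 1 to all other items. By Observation 4, the two resulting $k$-MNLs agree on every slate that does not contain $H$.

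On a slate consisting of $H$ and $s$ further items, their probabilities of selecting $j\in H$ differ by $\sum_y\gamma_{j,y}/(y+s)$, where $y$ ranges over at most $2k$ values. For some $j$ the coefficients are not all zero, since the distributions do not match on $H$. By (F2), the difference is nonzero for some $s\in\{0,\dots,2k-1\}$. So the two mixtures are inequivalent.

Hence every set of $h$ items lies in a queried slate, and each slate contains at most $\binom ch$ such sets. □

### 5.2. The Adaptive Algorithm

**Theorem 13.** *Let $c\ge2k$ and $t=\lfloor c/3\rfloor$. There is an algorithm that learns $k$-MNLs in time $O_k(n)$ from slates of size at most $c$. It makes at most*
$$kn+(4k+1)\,n/t+O_k(1)$$
*queries, on at most $n+(5k+1)\,n/t+O_k(1)$ distinct slates.*

For $c=2k$ we have $(4k+1)/t\le9$ and $(5k+1)/t\le11$. For $c=\max(n,2k)$ we have $n/t=O(1)$. This gives the bounds stated in the introduction.

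We first describe the subroutines. Suppose we have an anchor $B$ of size $O_k(1)$, and we know its $m\le k$ types and their probabilities $\pi_\theta$. Call an item $j$ *tame* if $w_j$ is a function of the type, and record this function as a vector $v_j\in\mathbb R^m_{>0}$. Otherwise call $j$ a *splitter*. A tame item is *known* once we have its vector. In particular, the items of $B$ are known. For a set $T$ of tame items, write $v_T=\sum_{j\in T}v_j$.

A *batch* is a non-empty set $J$ of at most $t$ items that are not yet known. A *profile* is a distribution on pairs (type, positive number) with at most $k$ atoms and first marginal $\pi$. The *profile of $J$* is the joint law of the type and $w(J)$ under $\mathcal A$. For $y\in\mathbb R^m_{>0}$, let $P_y$ be the profile that puts mass $\pi_\theta$ at $(\theta,y(\theta))$. If all items of $J$ are tame, its profile is $P_{v_J}$.

**Lemma 14.** *Given the profile of a batch $J$, at most $k$ queries suffice to decide whether an item $j\in J$ is tame and, if so, to find $v_j$. They use the slate $\{o,j\}$ and at most $k$ slates of size at most $t+k-1$ that do not depend on $j$.*

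*Proof.* Let the profile have atoms $(\theta_l,y_l)$ with masses $\rho_l$, for $l=1,\dots,q$. These atoms partition the components into $q\le k$ cells. Let $\bar x_l$ be the conditional mean of $w_j$ on cell $l$. For $T\subseteq B$,
$$D_{J\cup T}(j)=\sum_{l=1}^q\frac{\rho_l\,\bar x_l}{y_l+\theta_l(T)} .$$
By Lemma 8, there are $q$ sets $T$ of size at most $q-1$ for which this linear system is nonsingular. So $q$ queries give all the $\bar x_l$.

If $q=k$, each cell is a single component, and $w_j$ is constant on it. If $q<k$, we make one more query. By Jensen's inequality,
$$D_{\{o,j\}}(j)=\mathbb E\Big[\frac{w_j}{1+w_j}\Big]\le\sum_l\rho_l\,\frac{\bar x_l}{1+\bar x_l},$$
with equality exactly when $w_j$ is constant on every cell. Finally, $j$ is tame if and only if $w_j$ is constant on every cell and cells of the same type have the same $\bar x_l$. □

It remains to find profiles. The following slow method always works.

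**Lemma 15.** *The profile of a batch can be found with $O_k(1)$ queries on slates of size at most $c$.*

*Proof.* Consider the numbers
$$\mathbb E\Big[\frac{w(J)}{w(J)+w(T)}\Big]=1-\sum_{i\in T}D_{J\cup T}(i),\qquad T\subseteq B,\ |T|\le2k-1 .$$
The difference of two profiles has at most $2k$ atoms, so by Lemma 8 only one profile produces these numbers. If $c\ge3k$, then $t+2k-1\le c$ and we query them directly. If $c<3k$, then $|J|<k$ and we compute them from $\mathrm{Fit}(B\cup J)$. □

The fast method starts with a guess. Let $V\subseteq\mathbb R^m$ be the span of the vectors of the known items.

**Lemma 16.** *With at most $m$ queries on one slate of size at most $t+k$, we can compute a guess $y\in\mathbb R^m_{>0}$ with the following property: if all items of $J$ are tame with vectors in $V$, then $y=v_J$.*

*Proof.* Let $T$ be a set of known items whose vectors form a basis of $V$. Query $D_{J\cup T}(i)$ for each $i\in T$, and look for a positive $y\in V$ such that
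$$\sum_\theta\frac{\pi_\theta\,v_i(\theta)}{v_T(\theta)+y(\theta)}=D_{J\cup T}(i)\qquad\text{for all } i\in T .$$
If there is none, return the all-ones vector. Under the stated hypothesis, $v_J$ is a solution.

Suppose $y$ and $y'$ are both solutions. Subtract their equations, and combine the results using the coefficients that express $y'-y$ in the basis. This gives
$$\sum_\theta\frac{\pi_\theta\,(y'(\theta)-y(\theta))^2}{(v_T(\theta)+y(\theta))(v_T(\theta)+y'(\theta))}=0,$$
so $y=y'$. □

To check a guess we use a *pool*. This is a sequence $J_1,J_2,\dots$ of disjoint earlier batches, all of whose items are now known, with a chosen item $u_a$ in each $J_a$. A *test* of the current batch $J$ is a query of the form
$$(J\cup J_a,\ u_a)\qquad\text{or}\qquad(J\cup J_a\cup J_b,\ u_a),\quad a\ne b .$$
Its slate has size at most $3t\le c$, and its answer is a known function of the profile of $J$.

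A *certificate* for $y\in\mathbb R^m_{>0}$ is a set of at most $2(2k-m+1)$ tests on which no other profile gives the same answers as $P_y$. This notion does not depend on $J$. For a pool of size $O_k(1)$, we can search for a certificate in time $O_k(1)$ without making any query. The next theorem is proved in Section 6.3.

**Theorem 17.** *There is an $N$, depending only on $k$, such that in every pool $J_1,\dots,J_N$ some $v_{J_a}$ has a certificate that uses only $J_1,\dots,J_{a-1}$.*

*Proof of Theorem 13.* If $n\le kL$, return $\mathrm{Fit}([n])$. Otherwise, run Fit on $kL+1$ items and choose an anchor $B$ among them, using Lemma 7(a). Put all items outside $B$ in a queue.

The algorithm runs in phases. Each phase starts with an empty pool and an empty set $X$ of splitters. While the queue is non-empty, let $J$ consist of its first $t$ items, or all of them if fewer remain, and do the following.

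1. Compute the guess $y$ of Lemma 16.
2. If the pool provides a certificate for $y$, run its tests. If the answers are those of $P_y$, then the profile of $J$ is $P_y$. If there is no certificate, or some answer differs, find the profile by the slow method of Lemma 15.
3. Examine the items of $J$ one at a time by Lemma 14, removing each from the queue. Tame items become known, and splitters join $X$. As soon as $|X|=kL$, end the phase.
4. If the slow method was used, and all items of $J$ proved tame with vectors in the space $V$ of step 1, append $J$ to the pool.

When a phase ends in step 3, run $\mathrm{Fit}(B\cup X)$. Replace $B$ by an anchor $B\cup X'$ with $X'\ne\varnothing$, which exists by Lemma 7(b). Return $X\setminus X'$ to the queue and start a new phase with the same item $o$. The new types refine the old ones, so known items remain known. Since $X'$ contains a splitter, the number of types increases. Hence there are at most $k$ phases, and $|B|\le k^2L+1$ throughout.

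When the queue is exhausted, every item outside $X$ is known. Compute $\mathcal A'=\mathrm{Fit}(B\cup X)$. By Lemma 9(a), $\mathcal A'$ has the same types as $\mathcal A$, with the same probabilities. Extend each component of $\mathcal A'$ of type $\theta$ by giving each remaining item $j$ the weight $v_j(\theta)$, and output the result.

*Correctness.* Fix a slate $S$ and condition on a type. Each item of $S\setminus X$ has the same constant weight in the output and in $\mathcal A$. If $S\cap X$ is non-empty, the two conditional distributions match on it by Lemma 9(b). By Observation 4, they agree on $S$. Averaging over types shows that the output agrees with $\mathcal A$ on $S$.

*Calls to the slow method.* Fix a phase. At most $kL$ batches contribute a splitter to $X$. At most $k$ other batches contain a tame item whose vector is outside $V$, since each such batch increases $\dim V$. Every remaining batch that uses the slow method joins the pool.

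When a batch $J$ joins the pool, its profile is $P_{v_J}$ and its guess was $v_J$. Any certificate for $v_J$ would therefore have been passed, so the earlier members of the pool provided none. By Theorem 17, the pool always has fewer than $N$ members. So the slow method is called at most $k(kL+k+N)=O_k(1)$ times in total.

*Query count.* An item is examined again only if it is returned to the queue, so there are at most $n+k^2L$ examinations. Each costs at most $k$ queries. In each phase, every batch but the last has exactly $t$ examined items, so there are at most $n/t+O_k(1)$ batches. The guess and the tests cost at most
$$m+2(2k-m+1)\le4k+1$$
queries per batch. The slow method and the calls to Fit add $O_k(1)$ queries in total.

Each item contributes at most one slate $\{o,j\}$. Each batch contributes one slate for the guess, at most $4k$ for the tests, and at most $k$ for Lemma 14. All slates have size at most $c$, since $t+k\le c/3+c/2$.

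Finally, each batch and each examination takes time $O_k(1)$, apart from forming the lists of items. Forming these lists and updating the vectors takes time $O_k(n)$ per phase. □

### 5.3. The Non-Adaptive Algorithm

**Theorem 18.** *There is a non-adaptive algorithm that learns $k$-MNLs with $O_k(n^{h(k)})$ queries and time, on slates of size at most $2k$.*

*Proof.* We may assume $n>kL$. Let $h=h(k)$ and $U=[kL+1]$. Make all queries on slates of size at most $2k$ that have at most $h$ items outside $U$. There are $O_k(n^h)$ of them.

Let $W\supseteq U$, and let $\mathcal A'$ be any $k$-MNL on $W$ that is consistent with the answers on slates inside $W$. We claim that $\mathcal A'$ is equivalent to $\mathcal A$ on $W$.

Choose an anchor $B\subseteq U$ of $\mathcal A$. For every $J\subseteq W\setminus B$ with $|J|\le h$, Observation 1 shows that the two mixtures are equivalent on $B\cup J$. By Lemma 9, they have the same restriction to $B$, and conditioned on any type they match on every such non-empty $J$. Suppose that, for some type, they failed to match on a larger subset of $W\setminus B$. Their marginals on a minimal such subset would form a ghost of order greater than $h$, with at most $k$ atoms on each side. This contradicts the definition of $h$. So they match on all non-empty subsets of $W\setminus B$. Observation 4, applied to each type with $J=S\setminus B$, now proves the claim.

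To compute the output, simulate the algorithm of Theorem 13 with $c=2k$. To answer its query $(S,i)$, find a consistent $\mathcal A'$ on $W=U\cup S$ and return $D^{\mathcal A'}_S(i)$. This takes time $O_k(1)$, and the answer is correct by the claim. □

## 6. Anchors and Certificates

In this section we prove Lemmas 7–9 and Theorem 17. Each argument first discards a bounded number of exceptional items or batches, and then exploits the redundancy among those that remain.

### 6.1. Existence of Anchors

*Proof of Lemma 7.* (a) Suppose a set of more than $L$ items is not an anchor. Then deleting some at most $L$ of its items reduces the number of distinct components of the restricted mixture. This can happen at most $k-1$ times. Starting from $kL+1$ items, we always retain more than $L$, so we reach an anchor.

(b) Start with $X'=X$. If $B\cup X'$ is not an anchor, there are a set $Z$ with $|Z|\le L$ and two components that are proportional on $(B\cup X')\setminus Z$ but not on $B\cup X'$. Since $B$ is an anchor, they are proportional on $B$. The two constants of proportionality coincide, because $B\setminus Z\ne\varnothing$. So the components are proportional on $B\cup(X'\setminus Z)$.

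Replacing $X'$ by $X'\setminus Z$ therefore reduces the number of components of $\mathcal A|_{B\cup X'}$. After at most $k-1$ such steps we reach an anchor, and still $|X'|\ge L$. □

### 6.2. Uniqueness on an Anchor

Lemmas 8 and 9 both follow from the next statement.

**Lemma 19.** *Let $w^1,\dots,w^q$, with $q\le2k$, be weight functions on a set $U$ of at least $L$ items. There is a non-empty $U_0\subseteq U$ with $|U\setminus U_0|<L$ for which the following holds. Suppose that $y_r>0$ and $\gamma_r\in\mathbb R$ satisfy*
$$\sum_{r=1}^q\frac{\gamma_r}{y_r+w^r(T)}=0\qquad\text{for all }T\subseteq U_0 .$$
*Group the indices $r$ according to the vector $w^r|_{U_0}/y_r$. Then the numbers $\gamma_r/y_r$ sum to zero over each group.*

*Proof.* Associate with item $i$ the vector $g_i=(w^1_i,\dots,w^q_i)$. As long as deleting at most $2k-1$ items lowers the rank of the remaining vectors, delete such items. At most $2k(2k-1)<L$ items are deleted in total. Let $U_0$ be the remaining set and $E$ the span of its vectors. These vectors still span $E$ after any $2k-1$ of them are removed.

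Consider the polynomial $P(z)=\sum_r\gamma_r\prod_{r'\ne r}(y_{r'}+z_{r'})$ on $E$. It vanishes at $\sum_{i\in T}g_i$ for every $T\subseteq U_0$. We claim that it vanishes on all of $E$.

Suppose instead that it is nonzero on $E$, with degree $d\le2k-1$ and leading form $Q$. A nonzero form of positive degree has a nonzero derivative along some vector of any spanning set. So we can successively choose distinct items $i_1,\dots,i_d\in U_0$ such that $\partial_{g_{i_d}}\cdots\partial_{g_{i_1}}Q\ne0$. This constant equals the finite difference
$$\sum_{T\subseteq\{i_1,\dots,i_d\}}(-1)^{d-|T|}\,P\Big(\sum_{i\in T}g_i\Big),$$
which is zero. This contradiction proves the claim.

The linear functionals $\lambda_r(z)=z_r/y_r$ coincide on $E$ exactly for indices in the same group. Choose $z\in E$ at which different groups take different values. For small real $s$, the identity $P(sz)=0$ gives
$$\sum_r\frac{\gamma_r/y_r}{1+s\lambda_r(z)}=0 .$$
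Expanding in $s$ gives $\sum_r(\gamma_r/y_r)\lambda_r(z)^l=0$ for all $l\ge0$. Inverting a Vandermonde matrix completes the proof. □

*Proof of Lemma 8.* Suppose that $\sum_r\gamma_r/(y_r+\theta_r(T))=0$ whenever $|T|\le q-1$. After clearing denominators, (F1) shows that this holds for all $T\subseteq B$. Apply Lemma 19 to $\theta_1,\dots,\theta_q$ on $U=B$.

If $r$ and $r'$ lie in the same group, then $\theta_r$ and $\theta_{r'}$ are proportional on $U_0$, and hence on the anchor $B$. Both equal 1 at $o$, so $\theta_r=\theta_{r'}$, and then $y_r=y_{r'}$. The pairs are distinct, so each group is a singleton. Hence every $\gamma_r$ is zero. □

*Proof of Lemma 9.* (a) List the components of both mixtures as $w^1,\dots,w^q$. Let $\mu_r$ be their probabilities, taken with a minus sign for $\mathcal A'$. Apply Lemma 19 with $U=B\setminus\{o\}$, and let $Z=B\setminus U_0$. Then $1\le|Z|\le L$.

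Fix $j\in Z$. Equivalence gives $\sum_r\mu_rw^r_j/(w^r_j+w^r(T))=0$ for all $T\subseteq U_0$. Taking $y_r=w^r_j$ and $\gamma_r=\mu_rw^r_j$ in the lemma, we find that $\mathcal A$ and $\mathcal A'$ have the same restriction to $U_0\cup\{j\}$.

Let $w'$ be a component of $\mathcal A'$. For each $j\in Z$, it is proportional on $U_0\cup\{j\}$ to some component of $\mathcal A$. These components of $\mathcal A$ are proportional to each other on $U_0$, and hence on $B$. So $w'$ is proportional on all of $B$ to a component of $\mathcal A$. It follows that, in both mixtures, the restriction of a component to $U_0$ determines its restriction to $B$ by the same rule. Since $\mathcal A'|_{U_0}=\mathcal A|_{U_0}$, we obtain $\mathcal A'|_B=\mathcal A|_B$.

(b) By (a), each type $\theta$ has the same probability $\pi_\theta$ in both mixtures. For $j\in J$ and $T\subseteq B$, the difference $D^{\mathcal A}_{J\cup T}(j)-D^{\mathcal A'}_{J\cup T}(j)$ is zero and equals
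$$\sum_{(\theta,y)}\pi_\theta\,\frac{\mathbb E_{\mathcal A}[w_j\mathbf 1\{w(J)=y\}\mid\theta]-\mathbb E_{\mathcal A'}[w_j\mathbf 1\{w(J)=y\}\mid\theta]}{y+\theta(T)} .$$
At most $2k$ pairs $(\theta,y)$ occur. By Lemma 8, every numerator is zero. □

### 6.3. Existence of Certificates

We use Bézout's inequality in the following form: the common zero set in $\mathbb C^e$ of $l$ polynomials of degree at most $k$ has at most $k^l$ irreducible components (Heintz, 1983).

*Proof of Theorem 17.* Set
$$M=\binom{4k}{2k},\qquad\delta=\frac1{2k^{3k}+4},\qquad N=\delta^{-M-1}.$$
Represent the batch $J_a$ by the point $p_a=(v_{u_a},v_{J_a})\in\mathbb R^{2m}_{>0}$.

*Step 1: choosing the batch.* Start with $G=[N]$. Suppose some complex polynomial of degree at most $2k$ vanishes at $p_a$ for at least $\delta|G|$ indices $a\in G$, but not for all of them. Then replace $G$ by the set of those indices, and repeat.

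Each replacement strictly enlarges the space of polynomials of degree at most $2k$ that vanish at all $p_a$ with $a\in G$. This space has dimension at most $M$. So the process stops with $|G|\ge1/\delta$ and with the following property.

> (∗) A polynomial of degree at most $2k$ vanishes at $p_a$ either for all $a\in G$ or for fewer than $\delta|G|$ indices $a\in G$.

Let $a^*=\max G$ and $y=v_{J_{a^*}}$. We construct a certificate for $y$ from the batches indexed by $G\setminus\{a^*\}$.

*Step 2: writing tests as polynomials.* By repeating atoms if necessary, we can describe any profile by a surjection $\sigma$ from $[k]$ to the types, together with masses $\mu_r$ and values $z_r$ for $r\in[k]$. The masses satisfy $\sum_{r:\sigma(r)=\theta}\mu_r=\pi_\theta$ for each type $\theta$. For each $\sigma$, the complex solutions $(\mu,z)$ of these equations form an affine space of dimension $e=2k-m$. Let $\Omega$ be the disjoint union of these at most $k^k$ spaces.

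Take $\omega=(\sigma,\mu,z)\in\Omega$ and points $p=(v,x)$ and $p'=(v',x')$. Put $g_1=x$ and $g_2=x+x'$. For $s\in\{1,2\}$, consider
$$\sum_{r=1}^k\frac{\mu_r\,v(\sigma(r))}{z_r+g_s(\sigma(r))}-\sum_\theta\frac{\pi_\theta\,v(\theta)}{y(\theta)+g_s(\theta)} .\tag{2}$$
Let $f_s(\omega;p,p')$ be the polynomial obtained by multiplying (2) by all $k+m$ denominators. Here $y$ is a constant. The degree of $f_s$ is at most $k$ in $(\mu,z)$, and at most $2k$ in each of $p$ and $p'$.

Suppose $\omega$ describes a profile and $a\ne b$. Then $f_1(\omega;p_a,p_b)=0$ says that this profile and $P_y$ give the same answer to the test $(J\cup J_a,u_a)$. The equation $f_2(\omega;p_a,p_b)=0$ says the same for the test $(J\cup J_a\cup J_b,u_a)$.

Define
$$I_s=\{\omega\in\Omega:\ f_s(\omega;p_a,p_b)=0\text{ for all }a,b\in G\}.$$
This definition includes the pairs with $a=b$ and those involving $a^*$, although they need not correspond to available tests.

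If $\omega\notin I_s$ and $a,b$ are independent and uniform in $G$, then
$$\Pr[f_s(\omega;p_a,p_b)=0]\le2\delta.\tag{3}$$
To see this, choose $a_0,b_0\in G$ with $f_s(\omega;p_{a_0},p_{b_0})\ne0$. By (∗), $f_s(\omega;p_a,p_{b_0})\ne0$ for all but a $\delta$ fraction of the indices $a$. For each such $a$, apply (∗) in the second point.

*Step 3: selecting few tests.* Fix $s$. We choose $e+1$ pairs $(a,b)$ of distinct indices in $G\setminus\{a^*\}$, one pair at a time. Let $Z_l\subseteq\Omega$ be the common zero set of the polynomials $f_s(\cdot\,;p_a,p_b)$ for the first $l$ pairs. We maintain the invariant that every irreducible component of $Z_l$ not contained in $I_s$ has dimension at most $e-l$. This holds for $Z_0=\Omega$.

Let $l\le e$. By Bézout's inequality, $Z_l$ has at most $k^k\cdot k^l\le k^{3k}$ irreducible components. In each one that is not contained in $I_s$, mark a point outside $I_s$. Now draw $(a,b)$ uniformly from $G^2$. By (3), the probability that $f_s(\cdot\,;p_a,p_b)$ vanishes at some marked point is at most $2\delta k^{3k}$. The probability that $a=b$ or $a^*\in\{a,b\}$ is at most $3/|G|\le3\delta$. These bounds sum to less than 1, so some pair avoids both events. Take it as the next pair.

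An irreducible component of $Z_{l+1}$ that is not contained in $I_s$ lies in an irreducible component of $Z_l$ that is not contained in $I_s$. It misses the marked point of the latter, so it has smaller dimension. This maintains the invariant. After $e+1$ pairs, we have $Z_{e+1}\subseteq I_s$.

Doing this for $s=1$ and $s=2$ gives at most $2(e+1)=2(2k-m+1)$ tests, all using batches that precede $J_{a^*}$. If a profile answers them as $P_y$ does, its description lies in $I_1\cap I_2$.

*Step 4: identifying the profile.* Let $(\theta,W)$ be drawn from a profile whose description lies in $I_1\cap I_2$. Take $a=b=a^*$ in the definition of $I_s$, and write $p_{a^*}=(v,y)$. Then (2) gives
$$\mathbb E\Big[\frac{v(\theta)}{W+s\,y(\theta)}\Big]=\frac1{1+s}\,\mathbb E\Big[\frac{v(\theta)}{y(\theta)}\Big],\qquad s=1,2 .$$
Let $\mathbb E'$ denote expectation after reweighting the profile by the positive factor $v(\theta)/y(\theta)$ and normalizing. Let $\xi=y(\theta)/(W+y(\theta))$. The two equations become
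$$\mathbb E'[\xi]=\frac12,\qquad\mathbb E'\Big[\frac{\xi}{1+\xi}\Big]=\frac13 .$$
The function $\xi/(1+\xi)$ is strictly concave and equals $1/3$ at $\xi=1/2$. So equality holds in Jensen's inequality, and $\xi=1/2$ with probability one. That is, $W=y(\theta)$, and the profile is $P_y$. The chosen tests therefore form a certificate for $y$. □

## 7. Conclusions

For every fixed $k$, we have shown that a mixture of $k$ MNLs can be learned exactly with one adaptive query per parameter, up to an additive constant. Restricting to the smallest possible slates costs at most nine more queries per item. Without adaptivity, bounded slates require $\Theta(n^{h(k)})$ queries, with an exponent that grows polynomially in $k$.

Three questions remain open. First, the additive term in our proof is $k^{O(k)}$ for unrestricted slates, where there are only polynomially many batches in $k$, and it is doubly exponential in general. Our lower bound on it is $2^{\Omega(k^{1/3})}$. Second, we have placed the growth of $h(k)$ only between $k^{1/3}$ and $k$. Third, our algorithms rely on exact equality tests, and we do not know how much of their economy survives sampling noise.
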